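# Oblivious Multicast Routing in Networks of Small Treewidth and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in an undirected unit-capacity network of treewidth $\tau$ and maximum degree $\Delta$, multicasts can be routed obliviously so that the expected load of every edge is $O(\log(\tau\Delta))$ times the cut lower bound. The factor is independent of the size of the network and of the traffic, and its dependence on each of $\tau$ and $\Delta$ is optimal. The main step replaces $\log n$ by $\log(\tau\Delta)$ in Räcke's approximation of a network by trees.

## 1 The Problem

A *network* is a connected undirected graph $G=(V,E)$ with $n$ vertices, treewidth $\tau$ and maximum degree $\Delta\ge2$. Edges have capacity one. Parallel edges are allowed and count towards $\Delta$. In the multicast congestion problem of Vempala and Vöcking [20], each of the terminal sets $S_1,\dots,S_m\subseteq V$ must be connected by a tree. The aim is to minimize the largest number of trees that share an edge, and we write $OPT$ for the minimum.

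The relaxation in [20] starts from the fact that a request needs an edge in every cut that splits its terminals. We ask in which networks counting requests across cuts already determines the congestion. We also ask when the requests can be routed *obliviously*, each without knowledge of the others. We prove the following.

- Every network has an oblivious routing whose expected edge loads are $O(\log(\tau\Delta))$ times the cut bound. With high probability its congestion is $O(\log(\tau\Delta)\cdot OPT+\log n)$.
- Every network has a subgraph in which fractional multicast congestion can exceed the cut bound by a factor $\Omega(\log\tau)$. A factor $\Omega(\log\Delta)$ occurs at treewidth two.

Thus a subgraph-closed class of bounded degree satisfies a constant-factor max-flow min-cut theorem for multicasts if and only if it has bounded treewidth.

Carr and Vempala [4] achieved congestion $O(OPT+\log n)$ in all networks, given all requests in advance. Against the cut bound, and for oblivious routing, the general factor is $O(\log n)$ [16, 18]; see [12] for a recent version with spanning trees. For oblivious routing this is optimal on grids [2, 15]. Better tree approximations are known for small vertex cover [7]. For bounded outerplanarity [6] and bounded pathwidth [14], they follow from metric embeddings by duality [1, 18]. These embeddings give every edge constant expected stretch, which is impossible at treewidth two [11]. Our upper bounds also cover requests with two terminals. For those, a recent preprint [17] bounds the flow-cut gap by a function of $\tau$ alone. Our second lower bound shows that this cannot extend to multicasts.

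By duality, we must find, for any edge lengths, a tree that stretches the *total* length of the edges by $O(\log(\tau\Delta))$. Hierarchical partitions pay for all edges at every distance scale, even on a cycle. We instead remove a constant fraction of the length in each round. Separators make the pieces small, and minimum-cost flows find a few paths that contain much of their length. A technique of Sidiropoulos [19] places these paths in a tree (section 3). The flows can be blocked only by a set that has much length behind a small cut. Such sets are collapsed first, and their length pays for restoring them (section 4). The lower bounds are in section 2 and the routing is in section 5.

## 2 The Relaxation

Let $\delta(U)$ be the set of edges with exactly one end in $U$. The set $U$ *splits* a request if it contains some but not all of its terminals. The *cut bound* is
$$\Phi=\max_{\emptyset\ne U\subsetneq V}\frac{|\{t: U\text{ splits }S_t\}|}{|\delta(U)|}.$$
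A fractional routing assigns to each request a distribution over trees spanning its terminals. Let $OPT^*$ be the least possible maximum expected load. Then $\Phi\le OPT^*\le OPT$. The *gap* of a network is the supremum of $OPT^*/\Phi$ over all families of requests with $\Phi>0$.

**Theorem 1.** *(a) Every network of treewidth $\tau$ has a connected subgraph with gap $\Omega(\log\tau)$. (b) For every $h\ge1$, some network of treewidth two and maximum degree $2^h$ has gap at least $h/8$.*

*Proof.* Walking around a tree shows that it needs at least $ps/2$ edges to span $p\ge2$ terminals at mutual distance at least $s$.

(a) First consider the $N\times N$ grid, with $N=2^h$. For $1\le i<h$ and $0\le a<2^i$, make a request of level $i$ with terminals
$$\{(x,y): x\equiv a,\ \ y\equiv a+2^{i-1}\pmod{2^i}\}.$$
The trees of each level have at least $N^2/2$ edges in total. Hence $OPT^*\ge(h-1)/4$.

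We claim that $\Phi\le9$. There are fewer than $N$ requests, so assume $|\delta(U)|<N$. Some row and some column are then uncut, and after complementing $U$ we may assume that both lie outside it. A component of $U$ with $c$ boundary edges therefore fits in a $c\times c$ box. The levels with $2^i<4c$ have fewer than $8c$ requests. For a terminal of any other level, $y-x$ is a multiple of the least power of two that is at least $2c$. The box meets at most one such diagonal, and each vertex belongs to at most one request. So the component meets at most $9c$ requests, and the claim follows by summing over components.

A graph of treewidth $\tau$ has a grid minor of side $\Omega(\tau^\epsilon)$, for an absolute $\epsilon>0$ [5]. Keep a spanning tree of each branch set and one edge for each grid edge. Represent each grid vertex by one vertex of its branch set. The lower bound on $OPT^*$ persists. The grid edges can be routed between the representatives with congestion at most four, so $\Phi\le36$.

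(b) We use the diamond graphs [13]. Start with one edge, and $h$ times replace every edge by two parallel paths of length two. Let $V_i$ be the vertex set after $i$ steps. For $1\le i\le h$, request $V_i$ exactly $2^{h-i}$ times.

If $i$ is the first index for which a cut splits $V_i$, the cut has at least $2^{h-i}$ edges and splits fewer than $2^{h-i+1}$ requests. Thus $\Phi\le2$. The set $V_i$ has at least $4^i/2$ vertices at mutual distance at least $2^{h-i}$, so its copies need at least $4^h/4$ edges in total. The graph has $4^h$ edges, giving $OPT^*\ge h/4$. □

## 3 Iterated Path Removal

Put $\gamma=10^{-6}$ and $w=\max\{(\tau+2)(\Delta+1),w_0\}$, where $w_0$ is a sufficiently large absolute constant. Every subdivision of $G$ has a tree decomposition in which each bag is incident with at most $w$ edges.

In this section $H$ is a subdivision of $G$ with edge lengths zero and one, and $d$ is its shortest-path pseudometric. Diameters of vertex sets refer to $d$. Let $e(U)$ be the number of unit edges inside $U$. The boundary $\delta(U)$ is taken in $H$ and includes edges of both lengths. Call $U$ *dense* if
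$$e(U)>12\,\mathrm{diam}(U)\,|\delta(U)|.$$
A set is *critical* if it is dense, induces a connected subgraph, and has no dense subset of smaller diameter.

A *tree on $Y$* is a tree $T$ with nonnegative edge lengths whose nodes include $Y$, such that $d_T\ge d$ on $Y$. For $r>0$ with $\mathrm{diam}(Y)\le r$, a *refinement* of $(Y,r)$ consists of:

- a partition of $Y$ into *cells* $Y_i$, with numbers $r_i$ satisfying $\mathrm{diam}(Y_i)\le r_i\le r/4$;
- a *port* $y_i\in Y_i$ for each cell;
- a tree $T$ on the ports, of diameter $O(r)$.

The *price* of a pair $u\in Y_i$, $v\in Y_j$ is zero if $i=j$, and $d_T(y_i,y_j)+r_i+r_j$ otherwise. The price of the refinement is the sum of the prices of all edges inside $Y$.

The first lemma adapts the alternating partitions of [19], which embed a union of shortest paths from a common root. We allow points off the paths and leave them in cells. The random-order analysis comes from [3, 8].

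**Lemma 1.** *Let $\rho\ge d$ be a pseudometric on $Y$ of diameter at most $r$, and let $\varphi:Y\to\mathbb R$ satisfy $|\varphi(u)-\varphi(v)|\le\rho(u,v)$. Let $P_1,\dots,P_K$ be nonempty subsets, called strands, within each of which equality holds. Suppose that every point is within $\rho$-distance $r/80$ of a strand. Then $(Y,r)$ has a random refinement in which every point of a strand is a cell by itself, and every pair $u,v$ has expected price $O(\log 2K)\,\rho(u,v)$.*

*Proof.* All distances in this proof refer to $\rho$. Order the strands at random, choose $\beta$ uniformly in $[1,2]$, and put $h_i=2^{-i}r$. The *owner* of $y$ at level $i\ge0$ is the first strand within distance $\beta h_i$ of $y$, or $\bot$ if there is none. At level zero all points have the same owner. As $i$ grows, the owner can only move later in the order or become $\bot$.

Independently for each $i\ge1$, divide $\mathbb R$ into intervals of length $h_i$ with a uniform shift. The $i$th *label* of $y$ records its owner. If the owner changes at level $i$, the label also records the interval containing $\varphi(y)$. An *$i$-cluster* is a class of points with the same first $i$ labels whose owner changes at level $i$. Its owner is their owner at that level. The set $Y$ is the $0$-cluster. The parent of an $i$-cluster is the cluster of largest level below $i$ that contains it.

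For $i\ge1$, the points of an $i$-cluster are within $4h_i$ of the parent's owner, and their $\varphi$-values differ by at most $h_i$. Their nearest points on that strand are therefore at most $9h_i$ apart. So the cluster has diameter at most $17h_i$.

Each $i$-cluster with owner $\bot$ becomes a cell, with number $17h_i$. This is less than $r/4$, since owner $\bot$ requires $h_i<r/80$. Every remaining point is at distance zero from its final owner. It becomes a singleton cell with number zero.

Build the tree as follows, giving each edge the distance between the points that its ends represent.

1. For each cluster with an owner other than $\bot$, make a fresh copy of that strand as a path sorted by $\varphi$. Distances along this path are exact.
2. For each cluster $C$, make a node for one point $y_C\in C$. Join it to the nearest node of the copy of $C$ and to the nearest node of the parent's copy, where these exist. If the owner of $C$ is $\bot$, this node is its port.
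3. Attach every remaining point, by an edge of length zero, to the copy of the last cluster containing it.

Passing from the node of an $i$-cluster to the node of a child, or to a point attached to its copy, costs $O(h_i)$. By a geometric sum, every port below an $i$-cluster is within $O(h_i)$ of its node, and the tree has diameter $O(r)$.

Fix $u,v$. If their labels always agree, their price is at most $\rho(u,v)$. Otherwise let the labels first differ at level $i$, and let $C$ be their last common cluster of level below $i$. Each of $u,v$ is attached to the copy of $C$ or lies in a child of level at least $i$. Its port is thus within tree distance $O(h_i)$ of a node of this copy that represents a point within $O(h_i)$ of it. The price is at most $\rho(u,v)+O(h_i)$. There are two ways for the labels to differ.

*The owners differ.* Number the strands by their distance from $\{u,v\}$. Suppose that the $j$th is the first, in the random order, within distance $\beta h_i$ of $\{u,v\}$. It must precede the $j-1$ nearer strands, which has probability $1/j$. Also, $\beta h_i$ must lie in the interval $J_j$ between its distances to $u$ and to $v$. We have
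$$\sum_i h_i\Pr[\beta h_i\in J_j]\le |J_j|\le\rho(u,v).$$
Summing over $j$, this case contributes $O(\log 2K)\,\rho(u,v)$.

*The owner of $u$ changes and the intervals differ.* Given the owners, the intervals differ with probability at most $\rho(u,v)/h_i$. The $j$th nearest strand to $u$ ever owns $u$ with probability at most $1/j$, so the expected number of changes is $O(\log 2K)$. This case contributes the same amount. □

For the rest of the section, fix a critical set $X$ of diameter $D\ge1$.

**Lemma 2.** *Let $Y\subseteq X$ be connected, let $r>0$ satisfy $\mathrm{diam}(Y)\le r\le D$, and suppose $e(Y)\le wr$. Then $(Y,r)$ has a refinement of price $O(\log w)\,e(Y)$ with*
$$\sum_i e(Y_i)\le(1-2\gamma)\,e(Y)+\frac{r|\delta(Y)|}{w}.\tag{1}$$

*Proof.* While choosing strands, treat each component of the zero-length edges inside $Y$ as one vertex. This preserves $d$, and it preserves $e$ and $\delta$ for unions of components. Let $N$ be the least power of ten above $2w^2$, and put $s_0=\lfloor r/(Nw)\rfloor$.

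If $s_0=0$, there are at most $e(Y)+1=O(w^4)$ vertices. Make each a strand and apply Lemma 1 with $\rho=d$ and $\varphi=0$. If $e(Y)<s_0$, then $Y$ has diameter less than $r/w$, and we do the same with a single vertex as the only strand. In this case $Y\ne X$, so $|\delta(Y)|\ge1$ and (1) holds. Assume now that $e(Y)\ge s_0\ge1$.

*Choosing balls.* Write $B(z,s)=\{y\in Y:d(z,y)\le s\}$. Since $Y$ is connected, $e(B(z,s_0))\ge s_0$. Every $z$ has a radius $s_z\in\{s_0,10s_0,\dots,Ns_0/10\}$ with
$$e(B(z,10s_z))\le100\,e(B(z,s_z)),\tag{2}$$
since otherwise $e(Y)>N^2s_0\ge Nr/(2w)>wr$. Note that $s_z\le r/(10w)$.

Choose greedily, by decreasing $s_z$, a maximal set $Z$ whose balls $B(z,2s_z)$ are disjoint. Every vertex of $Y$ is within $4s_z$ of some $z\in Z$, so every edge lies inside some $B(z,10s_z)$. By (2),
$$\sum_{z\in Z}e(B(z,s_z))\ge e(Y)/100.\tag{3}$$

*Finding paths.* Fix $z\in Z$. Put $s=s_z$, $S=B(z,s)$ and $S'=\{y\in Y:d(z,y)\ge2s\}$. Let $b_z$ count the edges of $\delta(Y)$ with an end in $B(z,2s)$. A set $U$ with $S\subseteq U\subseteq Y\setminus S'$ has diameter at most $4s<D$. It is not dense, so $|\delta(U)|\ge e(S)/(48s)$. By Menger's theorem, there are at least $e(S)/(48s)-b_z$ edge-disjoint paths from $S$ to $S'$ inside $B(z,2s)$. By (2), their total length is at most $100e(S)$.

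Put $L=5000s$. Choose edge-disjoint $S$–$S'$ paths in $Y$ that maximize $\sum_P(L-|P|)$. These paths stop on reaching $S'$, so they lie in $B(z,2s)$. By the previous paragraph the maximum is at least $e(S)-Lb_z$. Hence there are at least $e(S)/L-b_z$ chosen paths, each of length at least $s$. By (3), the paths chosen for all $z\in Z$ contain at least
$$2\gamma\,e(Y)-r|\delta(Y)|/w\tag{4}$$
unit edges.

*Turning paths into strands.* The maximization is a minimum-cost flow problem, so its linear relaxation has an integral optimum. The dual adds a nonnegative toll to each edge so that every $S$–$S'$ path has length plus tolls at least $L$. By complementary slackness, the chosen paths attain $L$ and the unused edges have no toll.

Let $\varphi_z(y)$ be the distance from $y$ to $S'$ within $Y$, including tolls, truncated at $L$. If no path was chosen, put $\varphi_z=0$ instead. Then $\varphi_z$ vanishes on $S'$, drops by at least one along each edge of a chosen path, and changes by at most one along every other edge.

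Define
$$\varphi=\sum_{z\in Z}\varphi_z,\qquad \rho(u,v)=\max\{d(u,v),|\varphi(u)-\varphi(v)|\}.$$
Since the balls are disjoint, each vertex or edge is affected by at most one summand. So $\rho(u,v)=|\varphi(u)-\varphi(v)|$ on each chosen path, and $0\le\varphi\le500r/w\le r/80$. The $\rho$-length of a chosen path is at most $5000$ times its length. The edges inside $Y$ therefore have total $\rho$-length $O(e(Y))$.

Use the chosen paths as strands. There are at most $e(Y)/s_0=O(w^4)$ of them. Add, as one-point strands, a maximal set of vertices at mutual $d$-distance greater than $r/80$. There are $O(w)$ of these: if there are at least two, their balls of radius $r/160$ are disjoint and each contains at least $\lfloor r/160\rfloor$ unit edges. Lemma 1 now gives a refinement of the required price. No cell contains an edge of a chosen path, so (4) implies (1). □

The next lemma is the only step of the construction that uses the treewidth and the degree.

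**Lemma 3.** *Let $Y\subseteq X$, and let $r>0$ satisfy $\mathrm{diam}(Y)\le r\le D$. Then $(Y,r)$ has a refinement of price $O(\log w)\,e(Y)$ with*
$$\sum_i e(Y_i)\le(1-\gamma)\,e(Y)+\frac{r|\delta(Y)|}{w}.$$

*Proof.* Root the tree decomposition and restrict it to $Y$. Choose a lowest bag such that the vertices in it and below it span more than $wr$ unit edges. Record the bag, remove all these vertices, and repeat while possible. At most $e(Y)/(wr)$ bags are recorded.

Delete from $H[Y]$ the edges incident with recorded bags. There are at most $e(Y)/r$ of them. Each remaining component $Y'$ has $e(Y')\le wr$, and
$$\sum_{Y'}r|\delta(Y')|\le r|\delta(Y)|+2e(Y).$$
Apply Lemma 2 to each $(Y',r)$, and join one port from each component to a new node by an edge of length $r$. Every deleted edge has price $O(r)$, which adds $O(e(Y))$ in total. Summing (1) and using $2/w\le\gamma$ finishes the proof. □

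**Lemma 4.** *There is a tree $T_X$ on $X$, of diameter $O(D)$, such that the sum of $d_{T_X}(u,v)$ over all edges $uv$ inside $X$ is $O(\log w)\,e(X)$.*

*Proof.* Apply Lemma 3 to $(X,D)$ and then recursively to the cells. A cell with $r<1$ has diameter zero, and we join its vertices by edges of length zero. Assemble the tree by identifying each port with the same vertex in the tree of its cell. The triangle inequality gives $d_{T_X}\ge d$ on $X$.

The diameter $F(r)$ of the tree of a cell satisfies $F(r)\le O(r)+2F(r/4)$, so $F(r)=O(r)$. Consequently, the tree distance of an edge is at most a constant times its price in the refinement that separates its ends. It remains to bound the sum of all prices.

Let $A_g=\sum e(Y)$ and $W_g=\sum r|\delta(Y)|$, summed over the cells $(Y,r)$ refined in round $g$. We have $A_0=e(X)$, and $W_0\le e(X)$ since $X$ is dense. For an absolute constant $C$, Lemma 3 and the definition of price give
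$$A_{g+1}\le(1-\gamma)A_g+W_g/w,\qquad W_{g+1}\le W_g/4+C\log w\cdot A_g.$$
Writing $A=\sum_gA_g$ and $W=\sum_gW_g$, we obtain
$$\gamma A\le e(X)+W/w,\qquad W\le2e(X)+2C\log w\cdot A.$$
Our choice of $w_0$ makes $2C\log w/w\le\gamma/2$. Hence $A=O(e(X))$, and the total price is $O(\log w)\,e(X)$. □

## 4 Collapsing Dense Sets

Contracting a critical set could create a vertex of large degree. We therefore set its edge lengths to zero and keep its edges, so that later separators can pass through it.

**Theorem 2.** *For any positive integer lengths $\ell$ on $E$, there is a weighted tree $T$ containing $V$, whose distances on $V$ are at least those of $(G,\ell)$, such that*
$$\sum_{uv\in E}d_T(u,v)\le O(\log w)\sum_{f\in E}\ell(f).$$

*Proof.* We consider subdivisions $H$ as in section 3 in which each vertex has an integer *size* $\sigma(v)\ge0$. A *thread* is a path of unit edges whose inner vertices have degree two and size zero. We require:

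(i) The ends of a zero-length edge have equal, positive size.

(ii) If $\sigma(v)>0$, every unit edge at $v$ begins a thread of length $4\sigma(v)$ from $v$.

For a zero-length edge $f$, let $\sigma_f$ be the size of its ends. For a unit edge put $\sigma_f=0$. With a constant $B$ to be fixed, the *charge* of $f=uv$ in a tree $T$ is
$$d_T(u,v)+B\min\{d_T(u,v),\sigma_f\}.$$
We prove by induction on $e(V(H))$ that some tree on $V(H)$ has total charge at most $C_0\log w\cdot e(V(H))$, for a constant $C_0$. The theorem follows by subdividing $G$ into unit edges and making all sizes zero.

If there are no unit edges, use a tree of length zero. Otherwise $V(H)$ is dense. Take a dense set of least diameter. Since $e$ and $|\delta|$ are additive over its components, one component $X$ is dense, and hence critical. By (i) and (ii), the ends of a unit edge are at distance one, so $D=\mathrm{diam}(X)\ge1$.

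*Sizes in $X$ are at most $D/2$.* A thread of length $p$ has diameter at least $\lfloor p/2\rfloor$. So a thread inside $X$ has length at most $2D+1$. Suppose that $v\in X$ has $\sigma(v)>D/2$, which means $4\sigma(v)\ge2D+2$. Let $Q$ be the set reached from $v$ by zero-length edges inside $X$. Every thread given by (ii) at a vertex of $Q$ must leave $X$. Since $X$ is connected, it consists of $Q$ and initial segments of these threads, each followed by its own boundary edge. Thus $e(X)\le(2D+1)|\delta(X)|$, contradicting density.

*Collapsing $X$.* Form $H'$ by giving all edges inside $X$ length zero and all vertices of $X$ size $D$. Replace each edge of $\delta(X)$ by a new thread of length $6D$. As $X$ is dense,
$$e(V(H'))\le e(V(H))-e(X)/2.\tag{5}$$

Condition (i) is preserved. Condition (ii) holds at the vertices of $X$. It also holds at the outer end of a replaced zero-length edge, whose size is at most $D/2$. It remains to check an old thread that starts at $v\notin X$ and first meets $X$ at a vertex $x$. The set $X$ is not a subpath of the interior of this thread, since such a set is not dense. Being connected, $X$ contains the whole rest of the thread from $x$, which has length at most $2D+1$. The thread from $v$ to $x$ in $H'$ therefore has length at least $4\sigma(v)-(2D+2)+6D>4\sigma(v)$.

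Distances between vertices of $H$ do not decrease in $H'$, unless both are in $X$. Indeed, map all of $X$ to any one of its vertices. The ends of each boundary edge are then at $d$-distance at most $D+1\le6D$.

*Restoring $X$.* Let $T'$ be the tree for $H'$ given by induction, and let $T_X$ be given by Lemma 4. Root $T'$ and choose $\theta$ uniformly in $[0,D)$. Mark each tree edge whose ends have different values of $\lfloor(\text{depth}+\theta)/D\rfloor$, where depth is distance from the root. The components of the unmarked edges divide $X$ into groups of $T'$-diameter at most $2D$. Two vertices at $T'$-distance $x$ are in different groups with probability at most $\min\{1,x/D\}$.

For each group, attach a fresh copy of $T_X$ to one of the group's nodes by an edge of length $D$. From now on, represent the vertices of the group by their nodes in this copy. Call the resulting tree $T$.

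This is a tree on $V(H)$. Pairs in one group are covered by $T_X$, pairs in different groups are at distance at least $2D$, and all other pairs are at least as far apart as in $H'$. Each vertex of $X$ has moved by at most $C_1D$ in the tree, for an absolute constant $C_1$. Fix $B=4C_1$.

Consider an edge $uv$ inside $X$, and let $x=d_{T'}(u,v)$. If its ends are in one group, its charge is at most $(1+B)\,d_{T_X}(u,v)$. Otherwise its charge is at most
$$x+2C_1D+BD/2=x+BD.$$
Its expected charge is therefore at most
$$(1+B)\,d_{T_X}(u,v)+\bigl(x+B\min\{x,D\}\bigr).$$
The bracketed term is exactly its charge in $T'$ as an edge of $H'$.

An edge of $\delta(X)$ has charge at most the total charge of its replacement thread in $T'$, plus $C_1D+BD/2$. All other charges are unchanged. By Lemma 4 and $D|\delta(X)|\le e(X)$, the expected total charge exceeds that of $T'$ by $O(\log w)\,e(X)$. The saving in (5) covers this if $C_0$ is large enough. □

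The tree can be found in expected time polynomial in $\sum_f\ell(f)$. A tree decomposition of width $O(\tau\sqrt{\log2\tau})$ is computable in polynomial time [9], and using it changes $\log w$ by a constant factor. We need not find a critical set in advance. Start with $X=V(H)$ and run the construction of Lemma 4. It needs the absence of dense subsets only for the minimum cuts $U$ in Lemma 2. If one of these is dense, restart with a dense component of $U$, which has smaller diameter. Repeat each use of Lemma 1 until its price is at most twice the bound on its expectation, and try the polynomially many groupings that $\theta$ can produce. By (5), the number of collapses and the number of new edges are polynomially bounded.

## 5 The Approximation Guarantee

A *routing tree* is a tree $R$ with vertex set $V$, together with a path $P_f$ in $G$ between the ends of each tree edge $f$. Removing $f$ from $R$ divides $V$ in two. Let $c(f)$ be the number of edges of $G$ across this cut, and for $g\in E$ put
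$$\mathrm{load}_R(g)=\sum_{f:\,g\in P_f}c(f).$$
The passage from lengths to loads in the next proof is due to Räcke [18].

**Theorem 3.** *Every network has a distribution over routing trees with $\mathbb E[\mathrm{load}_R(g)]=O(\log(\tau\Delta))$ for every edge $g$. It can be found in expected time polynomial in $|E|$.*

*Proof.* Let $p$ be a probability vector on $E$, and put $\ell(g)=1+\lfloor|E|p_g\rfloor$. These lengths sum to at most $2|E|$. Take the tree $T$ of Theorem 2. By Gupta's theorem [10], one can find in polynomial time a weighted tree $R$ with vertex set exactly $V$ and $d_T\le d_R\le8d_T$ on $V$. Choose each $P_f$ to be a shortest path. Then
$$\sum_gp_g\,\mathrm{load}_R(g)\le\frac1{|E|}\sum_fc(f)\,\ell(P_f)\le\frac1{|E|}\sum_{uv\in E}d_R(u,v)=O(\log w).$$
The minimax theorem gives the distribution. Since all loads are at most $n|E|$, the multiplicative weights method finds one within a factor of two using polynomially many vectors $p$. Finally, $\log w=O(\log(\tau\Delta))$. □

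Each request $S_t$ is now routed independently of the others.

1. Sample a routing tree $R$.
2. Take the smallest subtree of $R$ containing $S_t$.
3. Replace each of its edges $f$ by $P_f$, and output a spanning tree of the union.

**Theorem 4.** *For every family of requests, the expected load of each edge is $O(\log(\tau\Delta))\cdot\Phi$. With high probability, the congestion is $O(\log(\tau\Delta)\cdot OPT+\log n)$.*

*Proof.* For a fixed $R$, a request would use $f$ exactly when the cut of $f$ splits it. There are at most $\Phi\,c(f)$ such requests. So the expected load of $g$ is at most $\Phi\cdot\mathbb E[\mathrm{load}_R(g)]$, and Theorem 3 gives the first claim.

The load of an edge is a sum of independent $0$–$1$ variables. If its mean is $\mu$, Chernoff's bound shows that it exceeds $6\mu+\log_2|E|+\alpha\log_2n$ with probability at most $n^{-\alpha}/|E|$, for any constant $\alpha>0$. The second claim follows by a union bound, using $|E|\le n\Delta$ and $OPT\ge\max\{1,\Phi\}$ for a nontrivial instance. □

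The proof of the first claim is unchanged if requests have arbitrary bandwidths, with loads and $\Phi$ weighted accordingly. In particular, $O(\log(\tau\Delta))$ also bounds the flow-cut gap and the oblivious competitive ratio for ordinary multicommodity flow in a unit-capacity network. Theorems 1 and 4 give the characterization stated in section 1.

**Corollary 1.** *For a network of bounded degree, the largest gap of a connected subgraph is $\Theta(1+\log\tau)$. A subgraph-closed class of bounded degree has bounded multicast gap if and only if it has bounded treewidth.*

## 6 Open questions

Our integral guarantee keeps an additive $O(\log n)$, which comes from sampling. Does every instance have an integral routing of congestion $O(\log(\tau\Delta))\cdot\lceil\Phi\rceil$?

Corollary 1 takes a maximum over subgraphs. For an individual network, the proof of Theorem 4 shows that the gap is at most the best maximum expected load of a distribution over routing trees. We do not know whether these two quantities always agree up to a constant factor.

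## References

1. R. Andersen and U. Feige, *Interchanging distance and capacity in probabilistic mappings.* arXiv:0907.3631, 2009.
2. Y. Bartal and S. Leonardi, *On-line routing in all-optical networks.* Theoretical Computer Science 221, 1999.
3. G. Calinescu, H. Karloff and Y. Rabani, *Approximation algorithms for the 0-extension problem.* Proc. SODA, 2001.
4. R. Carr and S. Vempala, *Randomized metarounding.* Random Structures and Algorithms 20, 2002.
5. C. Chekuri and J. Chuzhoy, *Polynomial bounds for the grid-minor theorem.* Journal of the ACM 63, 2016.
6. C. Chekuri, A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair, *Embedding $k$-outerplanar graphs into $\ell_1$.* Proc. SODA, 2003.
7. M. Elkin, A. Filtser and O. Neiman, *Terminal embeddings.* arXiv:1603.02321, 2016.
8. J. Fakcharoenphol, S. Rao and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics.* Proc. STOC, 2003.
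9. U. Feige, M. Hajiaghayi and J. R. Lee, *Improved approximation algorithms for minimum weight vertex separators.* SIAM Journal on Computing 38, 2008.
10. A. Gupta, *Steiner points in tree metrics don't (really) help.* Proc. SODA, 2001.
11. A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair, *Cuts, trees and $\ell_1$-embeddings of graphs.* Combinatorica 24, 2004.
12. M. Hajiaghayi, *Logarithmic embeddings into probabilistic spanning trees for distances and capacities.* arXiv:2611.05189, 2026.
13. M. Imase and B. Waxman, *Dynamic Steiner tree problem.* SIAM Journal on Discrete Mathematics 4, 1991.
14. J. R. Lee and A. Sidiropoulos, *Pathwidth, trees, and random embeddings.* Combinatorica 33, 2013.
15. B. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann, *Exploiting locality for data management in systems of limited bandwidth.* Proc. FOCS, 1997.
16. V. Nagarajan and R. Ravi, *Approximation algorithms for requirement cut on graphs.* Algorithmica 56, 2010.
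17. OpenAI, *$L_1$ embeddings of graphs of bounded treewidth.* Preprint, github.com/openai/math, 2026.
18. H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks.* Proc. STOC, 2008.
19. A. Sidiropoulos, *Optimal stochastic planarization.* Proc. FOCS, 2010; arXiv:1004.1666.
20. S. Vempala and B. Vöcking, *Approximating multicast congestion.* Proc. ISAAC, 1999.
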